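# Lower bounds for multi-layered perceptrons that sort: slicing the permutohedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the three-layered sorting perceptron of Zwietering, Aarts and Wessels can be reduced, for hard-limiting units with arbitrary real weights and connections between consecutive layers only. Our main result is that $n^{2-o(1)}$ hyperplanes are needed to slice all edges of the permutohedron. Hence the first hidden layer needs $n^{2-o(1)}$ units at any depth, even if the input is known to be a permutation of $1,\dots,n$ and only its sign is requested. We also show, using a recent bound for the hypercube, that a three-layered perceptron that outputs the sorting permutation matrix of $n$ arbitrary distinct reals needs $\Omega(n^3/\log n)$ connections. The sorting perceptron has $\binom n2$ first-layer units and $O(n^3)$ connections, so both exponents are optimal.

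**Key words:** multi-layered perceptrons, lower bounds, sorting, permutohedron, edge slicing

## 1 Introduction

A perceptron that solves a problem exactly can often be made smaller by asking which of its comparisons are really needed. Zwietering, Aarts & Wessels [17] did this for sorting. They showed that a permutation only has to be compared with those obtained by swapping two successive entries. This led to a three-layered perceptron with $\binom n2$ comparisons in the first hidden layer, $n^2$ units in the second, and $O(n^3)$ connections between the two. For real inputs, two layers do not suffice; see Zwietering, Aarts & Wessels [18].

For real inputs the first hidden layer is minimal as well, because the output changes across every hyperplane $x_j=x_k$. This argument uses inputs that lie arbitrarily close together. It does not apply to a finite set of instances, where a hyperplane involving many inputs can detect a far larger share of the swaps than a comparison does. We therefore ask how many hyperplanes are needed to detect every successive swap when the inputs are just the numbers $1,\dots,n$. Geometrically, the hyperplanes must slice all edges of the permutohedron.

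The same question for the $d$-dimensional cube has a long history. The lower bound $\Omega(\sqrt d)$ of O'Neil [5] was improved by Yehuda & Yehudayoff [15], Klein [3] and Sauermann & Xu [9]. Recently, Xie [14] obtained $d^{1-o(1)}$, and Wang & Zhang [13] obtained $\Omega(d/\log d)$. We know of no earlier treatment of the permutohedron. Applying the cube results to its faces gives only $\Omega(n/\log n)$, and counting the edges sliced by each hyperplane cannot give more than order $n^{3/2}$.

We prove that $n^{2-o(1)}$ hyperplanes are needed. We also show that, for three layers, real inputs and the output representation of [17], the number of connections is optimal up to a logarithmic factor.

Section 2 states the slicing problem and treats the easier case in which the whole permutation must be recovered. Sections 3.1–3.4 prove the slicing bound, and Section 3.5 proves the bound on the connections. Section 4 relates the proof to earlier methods, and Section 5 lists what remains open.

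## 2 Reformulation and first results

Let $\Theta(\lambda)=1$ for $\lambda\ge0$ and $\Theta(\lambda)=0$ otherwise. In a multi-layered perceptron, each unit applies $\Theta$ to an affine function of the outputs of the preceding layer. Only the first layer reads the input. A *connection* is a nonzero weight. Logarithms are natural unless a base is shown, $|\cdot|$ is the Euclidean norm, and $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

Let $I_n$ be the set of rearrangements of $(1,\dots,n)$. Its convex hull is the permutohedron $P_n$. Two vertices form an edge if they differ by interchanging the values $i$ and $i+1$ for some $i$. Their sorting permutations then differ by one of the successive swaps of [17].

**Definition 1** An affine function *slices* an edge if it is positive at one end and negative at the other. For a polytope $P$, let $\sigma(P)$ be the least number of affine functions that together slice all its edges.

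A small shift of its constant term makes an affine function nonzero at all vertices without changing its $\Theta$-values there. So if a perceptron gives different outputs at the two ends of every edge of $P$, its first layer has at least $\sigma(P)$ units. For the cube $Q_d=[-1,1]^d$, the result of Wang & Zhang [13] (see also [12, Section 1.1]) reads
$$\sigma(Q_d)=\Omega(d/\log d).\tag{1}$$

If all instances must be told apart, an averaging argument suffices. We use an inequality of Söze [10, Lemma 4]: if $X$ is uniform on $I_n$, $\sum_k a_k=0$ and $|a|=1$, then
$$\Pr\big[\,|a\cdot X-t|\le1\,\big]\lesssim 1/n\qquad\text{for all }t\in\mathbb R.\tag{2}$$

**Theorem 1** A multi-layered perceptron that gives pairwise different outputs on $I_n$ has $\Omega(n^2)$ units in its first layer.

**Proof** Let $X$ be uniform on $I_n$ and put $Z=(\lceil X_k/2\rceil)_k$. Given $Z$, the array $X$ is specified by $\lfloor n/2\rfloor$ independent fair signs.

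Consider a first-layer unit $\Theta(L)$ with $L$ nonconstant on $I_n$. Since the coordinate sum is constant, we may assume that the gradient of $L$ has sum zero and norm one. Put $\mu=\mathbb E[L(X)\mid Z]$. Given $Z$, the difference $L(X)-\mu$ is a linear form in the signs with variance at most $1/2$. Chebyshev's inequality and (2) give, for $t\geq0$,
$$\Pr[|\mu|\le t]\le2\Pr[|L(X)|\le t+1]\lesssim (t+1)/n.$$
By Hoeffding's inequality, the unit differs from $\Theta(\mu)$ with conditional probability at most $2e^{-\mu^2}$. A bit with mean $p$ has entropy $O(\sqrt p)$. Hence the entropy of the unit given $Z$ is $O(\mathbb E e^{-\mu^2/2})=O(1/n)$.

The first layer determines $X$, so these entropies add up to at least $\lfloor n/2\rfloor$ bits. $\square$

This proof fails when only neighbouring instances must be told apart, as in computing the sign of the permutation. Counting edges does not repair it. The function $\sum_{k\le n/2}x_k$ changes by one along a constant fraction of the edges and has standard deviation $O(n^{3/2})$ on $I_n$. By Chebyshev's inequality, one of its half-integer levels therefore slices a fraction $\Omega(n^{-3/2})$ of all edges. To get past $n^{3/2}$, we choose an edge that depends on the hyperplanes.

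## 3 Main Results

We find an unsliced edge by descending through faces of $P_n$. Each face is given a *load*, which measures how strongly the hyperplanes obstruct it. Firstly, we shrink the range in which each number can move, which lowers the load by a factor $n^{1-o(1)}$. Secondly, we shrink the set of numbers that can move at all, which gains up to another such factor.

In Sections 3.1–3.4, $n$ is sufficiently large, $\ell=\log n$, and $K$ is the power of two with
$$\exp\sqrt{\ell\log\ell}\le K<2\exp\sqrt{\ell\log\ell}.$$
Thus $K=n^{o(1)}$, and $K$ exceeds every fixed power of $\ell$. We fix $m\le n^2$ affine functions $L_u$, with gradients $a_u$, none of which vanishes at a vertex of $P_n$.

### 3.1 Measuring The Load

Let $h(t)=\sqrt{1+t^2}-1$. This function is even and convex, and
$$\tfrac25\min(|t|,t^2)\le h(t)\le\min(|t|,t^2),\qquad h(\lambda t)\le\max(\lambda,\lambda^2)\,h(t)\quad(\lambda\ge0).\tag{3}$$
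If $\varepsilon$ is a vector of independent fair signs, the inequalities of Jensen and Khintchine give
$$\mathbb E\,h(b\cdot\varepsilon)\ge h(\mathbb E|b\cdot\varepsilon|)\gtrsim\min(1,|b|^2).\tag{4}$$

**Definition 2** For a point $c$, a compact convex set $D=-D$ and weights $\omega_u\ge1$, the *load* is
$$N(c,D,\omega)=\min_U\Big\{\sum_{u\in U}\omega_u+\max_{x\in D}\sum_{u\notin U}\omega_u\,h\Big(\frac{a_u\cdot x}{L_u(c)}\Big)\Big\},$$
where $U$ ranges over the index sets that contain every $u$ with $L_u(c)=0$. We omit $\omega$ when all weights are one.

The load is at most $\sum_u\omega_u$, is monotone in the weights, and does not depend on the choice of affine coordinates.

**Lemma 1**

(i) If $N(c,D)<h(1)$, then no $L_u$ has a zero in $c+D$.

(ii) If $c'\in c+2D$ and $D'\subseteq D$, then $N(c',D')\lesssim N(c,D)$.

**Proof** (i) The optimal $U$ is empty, and $|a_u\cdot x|<|L_u(c)|$ for all $u$ and all $x\in D$.

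(ii) Write $c'=c+2z$. Add to an optimal $U$ all other indices with $|L_u(c')|<|L_u(c)|/2$. Each contributes at least $h(1/4)$ to the sum at $x=z$, so there are $O(N(c,D))$ of them. Every remaining term grows by a factor of at most four. $\square$

The next lemma shows that the exempt set $U$ can be removed at small cost by moving the centre.

**Lemma 2** Let $N=N(c,D,\omega)$, where $\sum_u\omega_u\le n^3$ and no $L_u$ vanishes identically on $c+D$. Then there is a point $y\in c+D$ at which no $L_u$ vanishes and
$$\sum_u\omega_u\,h\Big(\frac{a_u\cdot x}{L_u(y)}\Big)\lesssim\ell^3N\qquad\text{for all }x\in D.$$

**Proof** If $N=0$, take $y=c$. Otherwise let $U$ be optimal in Definition 2. Put
$$A_u=\max_{x\in D}a_u\cdot x,\qquad \rho_u=|L_u(c)|+A_u>0,$$
and, for $u\notin U$, put $\alpha_u(z)=a_u\cdot z/L_u(c)$. For complex vectors $z$, define
$$\Phi(z)=\sum_{u\in U}\omega_u\log\frac{|L_u(c+z)|}{\rho_u}+\sum_{u\notin U}\omega_u\big(\log|1+\alpha_u(z)|-\operatorname{Re}\alpha_u(z)\big).$$

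We first bound $\Phi$ from above on $2D+\mathrm iD$. There $|L_u(c+z)|\le3\rho_u$. Moreover, for every complex $\alpha$,
$$\log|1+\alpha|-\operatorname{Re}\alpha\le\min(2|\alpha|,|\alpha|^2/2)\lesssim h(\operatorname{Re}\alpha)+h(\operatorname{Im}\alpha).$$
Hence $\Phi\lesssim N$ on this set.

Next we find $z_0\in D/2$ with $|L_u(c+z_0)|\ge n^{-4}\rho_u$ for all $u$. If $A_u<|L_u(c)|$, this holds throughout $D/2$. For the other indices, choose $z_0$ uniformly in $D/2$, which has some dimension $d\le n$. By Brunn's concavity theorem, the density $f$ of $a_u\cdot z_0$ is largest at zero and satisfies $f(t)\ge f(0)(1-2|t|/A_u)^{d-1}$ for $|t|<A_u/2$. Therefore $f\le n/A_u$. As $\rho_u\le 2A_u$, each index fails with probability at most $4n^{-3}$, so $z_0$ exists.

For real $\alpha$ with $|1+\alpha|\ge n^{-4}$ we have $\alpha-\log|1+\alpha|\lesssim\ell\,h(\alpha)$, as is seen by distinguishing $|\alpha|\le1/2$ from $|\alpha|>1/2$. Consequently, for some $0<\Lambda\lesssim\ell N$,
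$$\Phi(z_0)\ge-\Lambda/4,\qquad \Phi\le\Lambda/4\ \text{ on }2D+\mathrm iD.$$

Let $\|\cdot\|_D$ be the norm on the span of $D$ with unit ball $D$, and let $z$ maximize the upper semicontinuous function $\Phi(z)-\Lambda\|z\|_D$ on $2D$. Comparison with $z_0$ shows that the maximum is at least $-3\Lambda/4$. Hence $z\in D$ and $\Phi(z)\ge-3\Lambda/4$. In particular, no $L_u$ vanishes at $y=c+z$.

Fix $x\in D$ and write $\beta_u=a_u\cdot x/L_u(y)$. The upper bound on $\Phi$ gives
$$\sum_u\omega_u\log(1+\beta_u^2)=2\big(\Phi(z+\mathrm ix)-\Phi(z)\big)\le2\Lambda.\tag{5}$$
For $|t|\le1$, the maximality of $z$ gives
$$\sum_u\omega_u\log|1-t^2\beta_u^2|=\Phi(z+tx)+\Phi(z-tx)-2\Phi(z)\le2\Lambda|t|.\tag{6}$$

Let $0<\eta\le1$, and let $T$ have the Cauchy density $\eta/(\pi(\eta^2+t^2))$. The Poisson formula $\mathbb E\log|b-T|=\frac12\log(b^2+\eta^2)$ yields
$$\mathbb E\log|1-T^2\beta^2|=\log(1+\eta^2\beta^2).\tag{7}$$
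The part of this expectation with $|T|>1$ is bounded above by a constant times $\eta\log(1+\beta^2)$. To see this, distinguish two cases.

- If $|\beta|\ge1/2$, use $|1-T^2\beta^2|\le T^2(1+\beta^2)$ and bound the density by $\eta/t^2$.
- If $|\beta|<1/2$, subtract the part with $|T|\le1$ from (7). The result is at most $\eta^2\beta^2+2\beta^2\,\mathbb E[T^2;|T|\le1]\lesssim\eta\beta^2$.

Now sum (7) over $u$ with weights $\omega_u$, using (6) for $|T|\le1$ and (5) for $|T|>1$. Since $\mathbb E[|T|;|T|\le1]\lesssim\eta\log(2/\eta)$, we obtain
$$\sum_u\omega_u\log(1+\eta^2\beta_u^2)\lesssim\Lambda\,\eta\log(2/\eta).\tag{8}$$

Let $J=\lceil4\log_2n\rceil$. Since $N\le n^3$, the bound (8) is $o(1)$ for $\eta=2^{-J}$. Thus $|\beta_u|<2^J$ for all $u$. In this range,
$$h(\beta)\lesssim\sum_{j=0}^J2^j\log(1+4^{-j}\beta^2):$$
use the term $j=0$ if $|\beta|<1$, and otherwise the term with $2^j\le|\beta|<2^{j+1}$. Applying (8) with $\eta=2^{-j}$ gives $\sum_u\omega_uh(\beta_u)\lesssim\Lambda J^2\lesssim\ell^3N$. $\square$

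### 3.2 Reducing The Block Size

Let $n_0=K^q$ be the largest power of $K$ not exceeding $n$.

**Definition 3** Let $R\geq2$ divide $n_0$. A *face of block size $R$* is given by an ordered partition of $\{1,\dots,n_0\}$ into blocks $B_1,B_2,\dots$ of size $R$. Its vertices are the $x\in I_n$ with $(j-1)R<x_k\le jR$ for $k\in B_j$, and $x_k=k$ for $k>n_0$.

Let $c$ be its centre. Let $D$ consist of the vectors that vanish outside the blocks, have sum zero on every block, and have all entries in $[-R/4,R/4]$. Write $v^\circ$ for the orthogonal projection of $v$ onto the span of $D$, and put
$$s_u=R\,|a_u^\circ|,\qquad \omega_u=1+\frac{Ks_u}{s_u+|L_u(c)|}.$$
The *load of the face* is $N(c,D,\omega)$.

The face lies in $c+2D$. Since $L_u$ is nonzero at its vertices, the weights are well defined and Lemma 2 applies. The number $s_u$ is the scale on which a random refinement of the blocks changes $L_u$. The weight is large for hyperplanes that such a refinement can reach.

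We refine the blocks by the dependent rounding of Srinivasan [11], and include a proof of the estimate we need.

**Lemma 3** Let $p\in[0,1]^r$ have an integer sum. There is a random $\xi\in\{0,1\}^r$ with the same sum such that $\mathbb E\,e^{b\cdot(\xi-p)}\le e^{|b|^2/4}$ for all $b\in\mathbb R^r$. If all $p_k=1/2$, then $\xi$ can be taken uniform among the vectors with that sum.

**Proof** While $p$ is not integral, it has two fractional entries $p_j,p_k$. Move it along $e_j-e_k$ to one of the two ends of the feasible segment in $[0,1]^r$, with mean displacement zero. This process ends at some $\xi$.

If the entries of $b$ have a common sign, then $\prod_k(1+p_k(e^{b_k}-1))$ is concave along every such segment. So $\mathbb E e^{b\cdot\xi}$ is at most the initial product, which is at most $e^{b\cdot p+|b|^2/8}$ by Hoeffding's lemma. For general $b$, apply the Cauchy–Schwarz inequality to its positive and negative parts. For the last assertion, permute the entries of $\xi$ uniformly at random. $\square$

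In the next two lemmas, $R$ is a power of $K$ with $K^3\le R\le n_0$, and primes refer to a face of block size $R/K$.

**Lemma 4** Fix a face of block size $R/2$, and choose a face of block size $R/K$ in it uniformly at random. Then $\mathbb E\,\omega_u'\lesssim\ell$ for every $u$.

**Proof** We use the following fact. Suppose that a random vector $\zeta$ has independent restrictions to the blocks of a partition, each of them exchangeable, and that $\mathbb E\zeta_k^2\le v$ for all $k$. If $b$ has sum zero on every block, expanding the square gives
$$\mathbb E(b\cdot\zeta)^2\le2v|b|^2.\tag{9}$$

Let $b$ be the projection of $a_u$ belonging to the given face, and put $\tau=R|b|/K$. Then $s'_u\le\tau$. If $b=0$, we have $\omega'_u=1$, so assume $b\ne0$.

Generate a uniform vertex $X$ of the given face by ranking independent uniform variables $Y_k\in[0,R/2]$ within each block. The random smaller face is the one containing $X$. Let $\zeta_k$ be the rank of $Y_k$ minus $Y_k$. Then
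$$L_u(X)=\text{constant}+b\cdot Y+b\cdot\zeta.$$
Given $Y_k$, its rank is one plus a binomial variable, which gives $\mathbb E\zeta_k^2\le R/8+1\le R/2$. By (9),
$$\Pr[|b\cdot\zeta|>\tau]\le K^2/R\le1/K.$$
Every hyperplane section of a unit cube has volume at most $\sqrt2$; see Ball [1]. So the density of $b\cdot Y$ is at most $2\sqrt2/(K\tau)$. Hence $\Pr[|L_u(X)|\le t\tau]\lesssim t/K$ for $t\ge1$.

Given the smaller face, (9) applied to $X-c'$ shows that $L_u(X)-L_u(c')$ has second moment at most $\tau^2/2$. Its absolute value is therefore at most $\tau$ with conditional probability at least $1/2$. It follows that
$$\Pr[|L_u(c')|\le t\tau]\lesssim t/K\qquad(t\ge1).$$
Finally, $\omega'_u\le1+K\tau/(\tau+|L_u(c')|)$. Summing over $t=1,2,4,\dots,K$ gives $\mathbb E\omega'_u\lesssim\log K\le\ell$. $\square$

**Lemma 5** A face of block size $R$ and load $N$ contains a face of block size $R/K$ and load $O(\ell^7N/K)$.

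**Proof** Take $y$ from Lemma 2 and write $\beta_u(x)=a_u\cdot x/L_u(y)$. For some $M\lesssim\ell^3N$,
$$\sum_u\omega_uh(\beta_u(x))\le M\qquad(x\in D).\tag{10}$$
Let $U=\{u:|L_u(y)|\le\ell s_u\}$. We first show that
$$|U|\lesssim\ell^3M/K.\tag{11}$$
Distinguish two cases for $u\in U$.

- If $|L_u(c)|\ge2\ell s_u$, then $|\beta_u(y-c)|\ge|L_u(c)|/(2\ell s_u)\ge1$, while $\omega_u\ge Ks_u/(2|L_u(c)|)$. So $u$ contributes $\Omega(K/\ell)$ to (10) at $x=y-c$.
- If $|L_u(c)|<2\ell s_u$, then $\omega_u\ge K/(3\ell)$. Take the random vector $x=R\varepsilon^\circ/8$, which lies in $D$. By (4), $\mathbb E h(\beta_u(x))\gtrsim\ell^{-2}$. So $u$ contributes $\Omega(K/\ell^3)$ to the expectation of (10).

This proves (11).

Now halve each block independently by Lemma 3, with $p_k=\frac12+2(y_k-c_k)/R$, placing $k$ in the upper half if $\xi_k=1$. The new centre is $y+\frac R2(\xi-p)$. Continue with independent uniform halvings until the block size is $R/K$. Halving a block of size $r$ moves its centre coordinates by $\frac r2(\xi_k-\frac12)$. All these displacements lie in the span of $D$, so Lemma 3 gives
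$$\mathbb E\exp\big(\lambda(L_u(c')-L_u(y))\big)\le\exp(\lambda^2s_u^2/12)\qquad(\lambda\in\mathbb R).$$
Thus $|L_u(c')-L_u(y)|\le\ell s_u/2$ for all $u$, except with probability at most $2n^2e^{-3\ell^2/4}=o(1)$. By Lemma 4 and Markov's inequality, we can choose such an outcome that also satisfies
$$\sum_{u\in U}\omega'_u\lesssim\ell\,|U|.\tag{12}$$

For $u\notin U$ we now have $|L_u(c')|\ge|L_u(y)|/2>\ell s_u/2$. Since $Ks'_u\le s_u$, this gives $\omega'_u\le2$. Moreover, $KD'\subseteq D$. Hence, by (3) and (10), every $x\in D'$ satisfies
$$\sum_{u\notin U}\omega_u'\,h\Big(\frac{a_u\cdot x}{L_u(c')}\Big)\le2\sum_uh\Big(\frac2K\,\beta_u(Kx)\Big)\le\frac{4M}K.$$
Together with (11) and (12), this proves the lemma. $\square$

### 3.3 Reducing The Dimension

A face of block size two is a cube. In this section we work in such a cube or one of its subcubes, identify it with $Q_d$, and write $L_u$ and $a_u$ in these coordinates. The *load of a cube* means $N(0,Q_d)$, with unit weights. For a set $F$ of coordinates, $v^F$ is the vector $v$ with its entries outside $F$ set to zero.

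The first lemma supplies two points at which nearly every $L_u$ can be tested.

**Lemma 6** Suppose that a $d$-dimensional cube has load $N\le d/K^{22}$. Then there are a subcube with centre $c$ and free coordinates $F$, where $|F|\ge d/2$, and a vector $g\in[-1,1]^F$, such that all but $O(N/K)$ indices satisfy
$$\max\big(|L_u(c)|,\ |a_u\cdot g|\big)\ge K|a_u^F|.\tag{13}$$

**Proof** Let $S=\{u:|L_u(0)|<2K|a_u|\}$. Taking $x=\varepsilon$ in Definition 2 and using (4), we find $|S|\lesssim K^2N$.

Start with $F_0=\{1,\dots,d\}$. For $0\le t<K^9$, let $v^t_u=a_u^{F_t}/|a_u^{F_t}|$, with $0/0=0$, and put
$$F_{t+1}=\Big\{k\in F_t:\sum_{u\in S}(v^t_{u,k})^2\le K^{-10}\Big\}.$$
Each step deletes at most $K^{10}|S|$ coordinates. All steps together delete $O(K^{21}N)\le d/2$ coordinates.

Choose $t$ uniformly and put $F=F_{t+1}$. Let $c$ be zero on $F$ and have independent fair signs elsewhere. With independent standard Gaussian variables $\gamma_u$, put
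$$g=K^4\sum_{u\in S}\gamma_u\,(v_u^t)^F.$$
Every entry of $g$ has variance at most $K^{-2}$, so $g\in[-1,1]^F$ with probability $1-o(1)$. By Hoeffding's inequality, an index outside $S$ violates (13) with probability at most $2e^{-K^2/2}$. So with probability $1-o(1)$ none does.

Fix $u\in S$. Call step $t$ *costly* if $|a_u^{F_{t+1}}|<\frac12|a_u^{F_t}|$. Inequality (13) is trivial when $a_u^F=0$. Otherwise there are three cases.

- Step $t$ is not costly. Then $a_u\cdot g$ is Gaussian with standard deviation at least $K^4|a_u^F|^2/|a_u^{F_t}|\ge K^4|a_u^F|/2$. So (13) fails with conditional probability $O(K^{-3})$.
- Step $t$ is among the first $2K^6$ costly steps. This has probability at most $2K^{-3}$.
- At least $2K^6$ costly steps precede $t$. Each of the first $K^6$ of them deletes a coordinate $k$ with $|a_{u,k}|\ge2^{K^6}|a_u^F|/(2\sqrt n)\ge K|a_u^F|$. By the Littlewood–Offord inequality of Erdős [2], a randomly signed sum with $r$ coefficients of absolute value at least $\lambda$ lies in a given open interval of length $2\lambda$ with probability at most $r^{-1/2}$. So (13) fails with conditional probability at most $K^{-3}$.

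The expected number of failures in $S$ is therefore $O(|S|/K^3)=O(N/K)$. Markov's inequality completes the proof. $\square$

**Lemma 7** Suppose that a $d$-dimensional cube has load $N$, where $h(1)\le N\le d/K^{22}$. Then it has a subcube of dimension at least $d/(4K)$ and load $O(\ell^4N/K)$.

**Proof** Pass to the subcube $Q=[-1,1]^F$ of Lemma 6, place the origin at its centre, and write $a_u$ for $a_u^F$. Its load is $O(N)$ by Lemma 1(ii). Lemma 2 gives $y\in Q$ and $M\lesssim\ell^3N$ such that $\beta_u(x)=a_u\cdot x/L_u(y)$ satisfies
$$\sum_uh(\beta_u(x))\le M\qquad(x\in Q).\tag{14}$$

Let $U=\{u:|L_u(y)|\le\ell|a_u|\}$. If $u\in U$ satisfies (13), then $|\beta_u(y)|$ or $|\beta_u(g)|$ is at least $K/\ell-1$. Using (14) at $x=y$ and $x=g$, we get $|U|\lesssim\ell^4N/K$. For the other indices, (4) and (14) give
$$\sum_{u\notin U}\frac{|a_u|^2}{L_u(y)^2}\lesssim M.\tag{15}$$

Put $\Psi(x)=\sum_{u\notin U}h(\beta_u(x))$. Let $\delta_k\in\{0,1\}$, $k\in F$, be independent with mean $1/K$, and let $G=\{k:\delta_k=1\}$. We claim that
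$$\mathbb E\max_{x\in[-1,1]^G}\Psi(x)\lesssim M/K.\tag{16}$$
By convexity, $\Psi(x)=\sup(w\cdot x-b)$, where $(w,b)$ runs over the tangent planes of $\Psi$. The maximum in (16) equals $\sup(\sum_k\delta_k|w_k|-b)$, which is at most
$$\sup\Big(\frac1K\sum_k|w_k|-\frac b2\Big)+\sup\Big(\sum_k\Big(\delta_k-\frac1K\Big)|w_k|-\frac b2\Big).$$
The first term equals $\frac12\max_{x\in Q}\Psi(2x/K)$, which is at most $M/K$.

For the second term, let $\theta=\delta-\delta'$, with $\delta'$ an independent copy of $\delta$. By Jensen's inequality, its expectation is at most $\mathbb E\sup(\sum_k\theta_k|w_k|-b/2)$. Since $|w_k|-|w'_k|\le|w_k-w'_k|$, every function $f(w,b)$ satisfies
$$\sup(f+|w_k|)+\sup(f-|w_k|)\le\sup(f+w_k)+\sup(f-w_k).$$
The $\theta_k\in\{-1,0,1\}$ are independent and symmetric. We may therefore replace $|w_k|$ by $w_k$, one coordinate at a time, without decreasing the expectation. The result is
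$$\tfrac12\,\mathbb E\,\Psi(2\theta)\le\frac4K\sum_{u\notin U}\frac{|a_u|^2}{L_u(y)^2}\lesssim\frac MK,$$
by (3) and (15). This proves (16).

Since $d\ge h(1)K^{22}$, we have $|G|\ge d/(4K)$ with probability $1-o(1)$. Fix such a $G$ for which the maximum in (16) is $O(M/K)$. Round the entries of $y$ in $F\setminus G$ independently to $\pm1$, preserving their means, and call the result $y'$. By Hoeffding's inequality and $2n^2e^{-\ell^2/8}<1$, some outcome has $|L_u(y')-L_u(y)|\le\ell|a_u|/2$ for all $u$.

For this outcome, $|L_u(y')|\ge|L_u(y)|/2$ whenever $u\notin U$. Hence
$$N(y',[-1,1]^G)\le|U|+4\max_{x\in[-1,1]^G}\Psi(x)\lesssim\ell^4N/K.$$
Lemma 1(ii) transfers this bound to the centre of the subcube through $y'$ with free coordinates $G$. $\square$

### 3.4 Bounding The First Hidden Layer

**Theorem 2** For all sufficiently large $n$,
$$n^2\exp\big(-42\sqrt{\log n\,\log\log n}\big)\le\sigma(P_n)\le\binom n2.$$

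**Proof** The functions $x_j-x_k$ give the upper bound.

Since $q\le\ell/\log K\le\sqrt{\ell/\log\ell}$, we have $K^{28}\ell^{13q}\le\exp(42\sqrt{\ell\log\ell})$ for large $n$. It therefore suffices to refute the assumption that
$$m\le n^2K^{-28}\ell^{-13q}$$
functions slice all edges. After a small shift, none of them vanishes at a vertex. By Lemma 1(i), every cube of positive dimension then has load at least $h(1)$.

The face of block size $n_0$ has load at most $2Km$. Apply Lemma 5 with $R=K^q,\dots,K^3$. Each application multiplies the load by at most $\ell^8/K$. We reach a face of block size $K^2$ and load at most $2K^3\ell^{8q-16}m/n_0$.

Split its blocks into pairs in any way. By Lemma 1(ii), the resulting cube has dimension $d_0=n_0/2$ and load
$$N_0\le K^3\ell^{8q}m/n_0.$$
Since $n_0>n/K$, this gives $N_0/d_0\le K^{-22}\ell^{-5q}$.

An application of Lemma 7 keeps the dimension positive, multiplies the load by at most $\ell^5/K$, and multiplies the ratio of load to dimension by at most $\ell^5$. The lemma can therefore be applied $q$ times. The final cube has positive dimension and load at most
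$$N_0\,\ell^{5q}/n_0\le K^{-22}<h(1),$$
a contradiction. $\square$

**Corollary 1** Among multi-layered perceptrons of any depth that compute the sign of the permutation on $I_n$, the least size of the first layer is $n^{2-o(1)}$.

**Proof** The sign changes along every edge, so Theorem 2 gives the lower bound. Conversely, the $\binom n2$ comparisons determine the sign, and two further layers can compute any function of their outputs. $\square$

### 3.5 Bounding The Connections Of The Second Hidden Layer

We return to real inputs and to the output representation of [17], in which $y_{ij}=1$ precisely if $x_j$ is the $i$th smallest number. We show that the units which respond to a single comparison must already slice a cube.

**Theorem 3** Let $n\ge3$. Suppose that a three-layered perceptron outputs $(y_{ij})$ for every $x\in\mathbb R^n$ with distinct entries. Whatever the sizes of its hidden layers, the number of connections between them is at least
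$$\frac12\binom n2\,\sigma(Q_{n-2})=\Omega(n^3/\log n).$$

**Proof** Fix $j<k$. Let $W_{jk}$ be the set of second-layer units connected to some first-layer unit whose nonzero weights are exactly those on $x_j$ and $x_k$. Different pairs concern different first-layer units, so there are at least $\sum_{j<k}|W_{jk}|$ connections. In view of (1), it suffices to prove $2|W_{jk}|\ge\sigma(Q_{n-2})$.

Choose $T>0$ so large that every first-layer unit reading a single input has the same output at $T$ and at $T+1$. For a sign vector $\varepsilon=(\varepsilon_l)_{l\ne j,k}$, define $x(\varepsilon)$ by
$$x_j=T,\qquad x_k=T+1,\qquad x_l=\varepsilon_lB^l\quad(l\ne j,k).$$
Let $x'(\varepsilon)$ be the same array with $x_j$ and $x_k$ interchanged.

Take $B>T+1$ sufficiently large. If a first-layer unit reads some $x_l$ with $l\ne j,k$, then the largest such $l$ determines its output. This output is an affine function of $\varepsilon_l$, and it is the same on $x(\varepsilon)$ and $x'(\varepsilon)$. The other first-layer units do not depend on $\varepsilon$.

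Consequently, each second-layer unit computes a linear threshold function of $\varepsilon$ on $x(\varepsilon)$, and another on $x'(\varepsilon)$. For units outside $W_{jk}$ these two coincide. Let $\Delta(\varepsilon)$ be the output vector of the second layer on $x'(\varepsilon)$ minus that on $x(\varepsilon)$. It is determined by the values of $2|W_{jk}|$ linear threshold functions.

Consider any edge $\{\varepsilon,\tilde\varepsilon\}$ of $Q_{n-2}$, where $\varepsilon$ has $i-2$ negative entries and $\tilde\varepsilon$ has $i-1$. Under $\varepsilon$, the interchange raises the rank of $x_j$ from $i-1$ to $i$, so $y_{ij}$ turns on. Under $\tilde\varepsilon$, it raises the rank from $i$ to $i+1$, so $y_{ij}$ turns off. If $w$ is the weight vector of this output unit, then
$$w\cdot\Delta(\varepsilon)>0>w\cdot\Delta(\tilde\varepsilon).$$
Hence one of the $2|W_{jk}|$ threshold functions differs at the two ends of the edge. This holds for every edge, which completes the proof. $\square$

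## 4 Discussion

Several ingredients of the proofs have earlier sources.

- Theorem 1 uses the principle that a hyperplane must pass close to a cluster of points in order to split it; compare Rajput, Sreenivasan, Papailiopoulos & Karbasi [7].
- Maximizing a product of linear functions and examining it along a curve, as in Lemma 2, is a method for plank problems; see Ortega-Moreno [6] and Zhao [16].
- Lemma 4 is a coarse version of (2) for several blocks. The coupling with uniform variables is also used by Söze [10].
- Lemma 6 adapts the deletion of heavy coordinates of Linial & Radhakrishnan [4] and Yehuda & Yehudayoff [15], and the random combination of normals of Klein [3].
- The proof of (16) is the usual symmetrization and contraction argument for random submatrices; compare Rudelson & Vershynin [8].

The closest earlier work is that of Xie [14] on the cube. It also descends through nested faces with weights on the hyperplanes, maximizes a penalized potential from which the linear part has been removed, and tests the maximum in the direction of the displacement. Taken alone, our Section 3.3 would recover the known bound $d^{1-o(1)}$. We cannot quote that bound instead, since Section 3.2 controls only the load of the cube, and not the number of hyperplanes that meet it.

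The difficulty particular to the permutohedron is that there are nearly $n^2$ hyperplanes in dimension $n-1$. Lemma 6 spends coordinates on each troublesome hyperplane, so it cannot be used until the load is below the dimension. Before that point, rounding to a smaller face disturbs each number about as much as we are free to move it. The weights of Definition 3 deal with this. They pay in advance for the hyperplanes that the rounding can reach, and Lemma 4 shows that each of these has expected weight only $O(\log n)$ afterwards.

## 5 Concluding Remarks

Reducing the first hidden layer to the comparisons that detect successive swaps, as in [17], gives the right exponent even when the input is a permutation of $1,\dots,n$ and only its sign is wanted. For three layers and real inputs, the cubic number of connections is necessary up to a logarithmic factor. Any improvement of (1) carries over to Theorem 3. That theorem does not hold on $I_n$ alone, where the units $\Theta(x_j-i)$ give a two-layered sorting perceptron with $O(n^2)$ connections.

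Two questions are not settled here. The first is whether $\sigma(P_n)=\Omega(n^2)$; our descent loses a power of $\log n$ at each step. The second concerns the number of units in the second hidden layer of a three-layered sorting perceptron for real inputs. Theorem 3 gives $\Omega(n^2/\log n)$ if each of them has $O(n)$ incoming connections, as in [17]. We have no proof of such a bound without that restriction.

## References

[1] K. Ball, Cube slicing in $\mathbb R^n$, *Proc. Amer. Math. Soc.* 97 (1986), 465–473.

[2] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945), 898–902.

[3] O. Klein, Slicing all edges of an $n$-cube requires $n^{2/3}$ hyperplanes, *Proc. 64th FOCS* (2023), 1931–1936.

[4] N. Linial and J. Radhakrishnan, Essential covers of the cube by hyperplanes, *J. Combin. Theory Ser. A* 109 (2005).

[5] P.E. O'Neil, Hyperplane cuts of an $n$-cube, *Discrete Math.* 1 (1971), 193–195.

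[6] O. Ortega-Moreno, An optimal plank theorem, *Proc. Amer. Math. Soc.* 149 (2021).

[7] S. Rajput, K. Sreenivasan, D. Papailiopoulos and A. Karbasi, An exponential improvement on the memorization capacity of deep threshold networks, arXiv:2106.07724 (2021).

[8] M. Rudelson and R. Vershynin, Sampling from large matrices: an approach through geometric functional analysis, *J. ACM* 54 (2007).

[9] L. Sauermann and Z. Xu, Improved lower bound for hypercube edge slicing, arXiv:2510.16592 (2025).

[10] K. Söze, Real zeroes of random polynomials, II: Descartes' rule of signs and anti-concentration on the symmetric group, arXiv:1601.04858 (2016).

[11] A. Srinivasan, Distributions on level-sets with applications to approximation algorithms, *Proc. 42nd FOCS* (2001).

[12] C.-K. Tseng and A. Volberg, Slicing Boolean edges by random hyperplanes and random degree-two hypersurfaces, arXiv:2612.37914 (2026).

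[13] Y. Wang and Z. Zhang, Hypercube edge slicing: an $n^{1-o(1)}$ lower bound, arXiv:2612.20555 (2026).

[14] X. Xie, Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes, arXiv:2612.14138 (2026).

[15] G. Yehuda and A. Yehudayoff, Slicing the hypercube is not easy, arXiv:2102.05536 (2021).

[16] Y. Zhao, Exploring a planet, revisited, *Amer. Math. Monthly* 129 (2022).

[17] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The construction of minimal multi-layered perceptrons: a case study for sorting, Memorandum COSOR 92-14, Eindhoven University of Technology (1992); *Neurocomputing* 5 (1993), 197–210.

[18] P.J. Zwietering, E.H.L. Aarts and J. Wessels, The minimal number of layers of a perceptron that sorts, *J. Parallel Distrib. Comput.* 20 (1994), 380–387.
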